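# A Short Proof of the Product Factorization of the $K$-means Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank relaxations of $K$-means clustering optimize over a set defined by $n+1$ quadratic equations. Xu, Hou, Chen and Zhang proved that this set is the image, under a submersion, of the product of a sphere and an orthogonal group, and they built a second-order Riemannian method on that theorem. Their proof combines a singular value decomposition, a constraint qualification, a lower bound on the Jacobian and a dimension count. We replace all four steps by one fact: a unit vector can be completed to an orthonormal basis, and locally this can be done smoothly. The new proof evaluates no derivative and uses no estimate. It also shows that the feasible set is a manifold, which previously required a separate lemma.

## 1 Introduction

Clustering asks for a division of data into groups of similar points. For samples forming the rows of $X\in\mathbb R^{n\times d}$, the $K$-means criterion admits the semidefinite relaxation of Peng and Wei (2007). For Gaussian mixtures, this relaxation recovers the true groups down to the information-theoretic threshold (Chen and Yang, 2021). Its variable is an $n\times n$ matrix, so at large scale one writes it as $UU^\top$ with $U\in\mathbb R^{n\times r}$ (Burer and Monteiro, 2003; Zhuang et al., 2024). The task is then to maximize $\langle XX^\top,UU^\top\rangle$ over the entrywise nonnegative matrices in

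$$
\mathcal M=\{U\in\mathbb R^{n\times r}: UU^\top e=e,\ \operatorname{tr}(UU^\top)=K\},\qquad e=\mathbf 1_n/\sqrt n. \tag{1}
$$

Xu, Hou, Chen and Zhang (2026), cited below as Xu et al., handle nonnegativity by a logarithmic barrier and the equations in (1) by a change of variables. Their main theorem (their Theorem 2) says that this change of variables reaches every point of $\mathcal M$ and is a submersion. It therefore loses no feasible points and creates no spurious first- or second-order critical points (Levin et al., 2025).

### 1.1 Contributions: One argument for surjectivity, smoothness and submersion

We give a simpler proof of that theorem. The original proof has four steps:

1. A singular value decomposition with a prescribed singular vector shows that the change of variables is onto.
2. A separate trace calculation establishes the linear independence constraint qualification (LICQ). This makes $\mathcal M$ a manifold and gives its dimension.
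3. The Jacobian is computed on a specially chosen subspace and bounded from below there.
4. The dimension of that subspace is matched with the dimension from step 2.

Our proof uses none of these steps. We observe that $U^\top e$ is a unit vector for every $U\in\mathcal M$, and that *choosing a preimage of $U$ is the same as completing this vector to an orthonormal basis*. A completion exists, so the map is onto. Gram–Schmidt produces one smoothly, so $\mathcal M$ is a manifold and the map is a submersion.

This paper concerns the factorization theorem only. We do not revisit the implementation of the Newton method or the benign nonconvexity assumption of Xu et al.

### 1.2 Related work

The parametrization and the theorem are due to Xu et al., and theirs is the only earlier proof we know. The closest other work concerns the smaller set in which the trace constraint is replaced by $U^\top U=I$, introduced for clustering by Carson et al. (2017). To compute a projection onto that set, Wei et al. (2020, Section 3.3.3) rotate $U$ so that its first column is $e$. They note that the first column of the rotation is determined and that the others form an arbitrary orthonormal completion. Our Lemma 1 is the analogue of their observation for (1).

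Wei et al. use the completion at a single point and draw no conclusion about smoothness. Huang et al. (2025, Theorem 3.1 of the arXiv version) later proved that the smaller set is a manifold, using the exponential map of the Stiefel manifold. Our argument gives that result too (Appendix B.2).

The remaining tools are classical. Smooth local completion of a unit vector is the local triviality of the orthogonal group over the sphere (Steenrod, 1951). Recognizing a submersion through smooth local right inverses is also standard (Lee, 2013, Theorem 4.26). Our contribution is to notice that these tools, together with Lemma 1, prove the whole theorem.

## 2 Background

Throughout, $n,r\ge2$ and $K\ge1$. Matrices carry the Frobenius inner product and norm, and $\operatorname{Orth}(r)$ is the manifold of $r\times r$ orthogonal matrices.

### 2.1 Manifolds and submersions

We use the standard definitions for embedded manifolds (Milnor, 1965, §1). A map between subsets of Euclidean spaces is *smooth* if it is locally the restriction of a smooth map on an open set. A *diffeomorphism* is a smooth bijection with a smooth inverse. A subset is an $m$-dimensional *manifold* if it is covered by relatively open sets diffeomorphic to open subsets of $\mathbb R^m$. A smooth map between manifolds is a *submersion* if its Jacobian at every point maps onto the tangent space of the target.

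### 2.2 Smooth orthonormal completion

Fix $Q_0\in\operatorname{Orth}(r)$ with rows $q_1^\top,\dots,q_r^\top$. If $q^\top q_1>0$, then the vectors $q,q_2,\dots,q_r$ are linearly independent. Apply Gram–Schmidt to them in this order, and let $R(q)\in\operatorname{Orth}(r)$ have the resulting vectors as its rows.

The procedure uses only sums, products and division by norms of nonzero vectors. Hence $R$ is smooth on the open half-space $q^\top q_1>0$. On the hemisphere $\mathcal H=\{q:\|q\|=1,\ q^\top q_1>0\}$,

$$
R(q)\text{ has first row }q^\top,\qquad\text{and}\qquad R(q_1)=Q_0. \tag{2}
$$

## 3 Factorization of the $K$-means manifold

The change of variables of Xu et al. is defined on $\widetilde{\mathcal M}=\mathcal V\times\operatorname{Orth}(r)$ by

$$
\varphi(V,Q)=\begin{bmatrix}e&V\end{bmatrix}Q,\qquad
\mathcal V=\{V\in\mathbb R^{n\times(r-1)}: e^\top V=0,\ \|V\|^2=K-1\}.
$$

The set $\mathcal V$ is a sphere in a linear subspace (a point if $K=1$), so $\widetilde{\mathcal M}$ is a manifold.

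**Theorem 1** (Xu et al.). *The set $\mathcal M$ is a manifold, and $\mathcal M=\varphi(\widetilde{\mathcal M})$. At every $(V,Q)\in\widetilde{\mathcal M}$, the Jacobian*

$$
\mathrm D\varphi(V,Q)\colon \mathrm T_{(V,Q)}\widetilde{\mathcal M}\to \mathrm T_{\varphi(V,Q)}\mathcal M
$$

*is surjective. That is, $\varphi$ is a submersion onto $\mathcal M$.*

The idea is to slice $\mathcal M$ according to the value of $U^\top e$. Each slice is a copy of $\mathcal V$.

**Lemma 1.** *Let $Q\in\operatorname{Orth}(r)$ have first row $q^\top$. Then $V\mapsto\varphi(V,Q)$ is a bijection from $\mathcal V$ onto $\{U\in\mathcal M:U^\top e=q\}$. Its inverse deletes the first column of $UQ^\top$.*

Taking $Q=R(q)$ makes these bijections depend smoothly on $q$. Together they identify $\mathcal V\times\mathcal H$ with an open subset of $\mathcal M$, by a diffeomorphism that factors through $\varphi$. The theorem then follows from the chain rule.

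Appendix A contains the complete proof. Appendix B, which the proof does not use, recovers the by-products of the original argument and treats the variant with orthonormal columns.

# Appendices

## A Proofs

**Proof of Lemma 1.** Every $U\in\mathbb R^{n\times r}$ can be written uniquely as $U=\begin{bmatrix}u&V\end{bmatrix}Q$ with $u\in\mathbb R^n$. Since $q^\top=\begin{bmatrix}1&0\end{bmatrix}Q$, the condition $U^\top e=q$ means that $e^\top u=1$ and $e^\top V=0$. Under this condition,

$$
UU^\top e=(uu^\top+VV^\top)e=u,
$$

so the constraints in (1) read $u=e$ and $1+\|V\|^2=K$. As $e^\top e=1$, these conditions together say exactly that $u=e$ and $V\in\mathcal V$. ∎

**Proof of Theorem 1.** Lemma 1 gives $\varphi(\widetilde{\mathcal M})\subseteq\mathcal M$. Conversely, if $U\in\mathcal M$, then $\|U^\top e\|^2=e^\top UU^\top e=1$. So $e^\top U$ is the first row of some orthogonal matrix, and Lemma 1 gives $U\in\varphi(\widetilde{\mathcal M})$.

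Now fix any $(V_0,Q_0)\in\widetilde{\mathcal M}$, and take $q_1$, $\mathcal H$ and $R$ from Section 2.2. The set

$$
\mathcal N=\{U\in\mathcal M:U^\top e\in\mathcal H\}=\{U\in\mathcal M:e^\top Uq_1>0\}
$$

is open in $\mathcal M$. By (2) and Lemma 1, applied for each $q\in\mathcal H$, the smooth map

$$
\psi\colon\mathcal V\times\mathcal H\to\mathcal N,\qquad \psi(V,q)=\varphi(V,R(q)),
$$

is a bijection. Its inverse sets $q=U^\top e$ and obtains $V$ by deleting the first column of $UR(q)^\top$. This is also smooth, so $\psi$ is a diffeomorphism.

Thus $\varphi(V_0,Q_0)=\psi(V_0,q_1)$, which is an arbitrary point of $\mathcal M$, has a neighborhood diffeomorphic to the manifold $\mathcal V\times\mathcal H$. Hence $\mathcal M$ is a manifold, of dimension $\dim\mathcal V+r-1$. Finally, since $R(q_1)=Q_0$, the chain rule gives

$$
\mathrm D\psi(V_0,q_1)=\mathrm D\varphi(V_0,Q_0)\circ\bigl(\mathrm{id}\times \mathrm DR(q_1)\bigr).
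$$

The left side is surjective because $\psi$ is a diffeomorphism. Therefore $\mathrm D\varphi(V_0,Q_0)$ is surjective. ∎

## B Additional Details on the Factorization

### B.1 Linearized constraints and conditioning

Let $K\ge2$, as in the LICQ lemma of Xu et al. They describe $\mathrm T_U\mathcal M$ by the linearized constraints

$$
(\dot UU^\top+U\dot U^\top)e=0,\qquad\langle U,\dot U\rangle=0, \tag{3}
$$

and their proof also bounds the Jacobian from below. The next lemma recovers both facts.

**Lemma 2.** *Let $U=\varphi(V,Q)$, and let $\dot U$ satisfy (3). Then $\dot U=\mathrm D\varphi(V,Q)[\dot V,\dot Q]$ for a tangent vector $(\dot V,\dot Q)$ with $\|\dot V\|^2+\tfrac12\|\dot Q\|^2\le\|\dot U\|^2$.*

**Proof.** Put $q=U^\top e$ and $p=\dot U^\top e$, so that $q^\top$ is the first row of $Q$. The first equation in (3) reads $\dot Uq+Up=0$. Multiplying it by $e^\top$ gives $p^\top q=0$. The skew-symmetric matrix $\Omega=qp^\top-pq^\top$ therefore satisfies $\Omega q=-p$. For $W=\dot U-U\Omega$ we get

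$$
Wq=\dot Uq+Up=0,\qquad W^\top e=p+\Omega q=0,\qquad \langle U,W\rangle=-\langle U^\top U,\Omega\rangle=0.
$$

These identities say that $W=\begin{bmatrix}0&\dot V\end{bmatrix}Q$ with $e^\top\dot V=0$ and $\langle V,\dot V\rangle=0$. So $\dot V$ is tangent to $\mathcal V$. The matrix $\dot Q=Q\Omega$ is tangent to $\operatorname{Orth}(r)$, and $\mathrm D\varphi(V,Q)[\dot V,\dot Q]=W+U\Omega=\dot U$.

The three terms of $\dot U=W+ep^\top-Upq^\top$ are mutually orthogonal. Hence $\|\dot U\|^2\ge\|W\|^2+\|p\|^2=\|\dot V\|^2+\tfrac12\|\dot Q\|^2$. ∎

The final inequality is the estimate from step 3 of the original proof. Every tangent vector satisfies (3), by differentiating (1), and Lemma 2 gives the converse. So Theorem 1 holds under either description of the tangent space. The $n+1$ equations in (3) have a solution space of dimension $\dim\mathcal M=nr-(n+1)$, so they are linearly independent. This is LICQ.

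### B.2 Factors with orthonormal columns

Let $e$ be any unit vector in $\mathbb R^n$, let $r\le n$, and set

$$
\mathcal M'=\{U:UU^\top e=e,\ U^\top U=I_r\},\qquad
\mathcal V'=\{V:e^\top V=0,\ V^\top V=I_{r-1}\}.
$$

Here $\mathcal V'$ is the Stiefel manifold of orthonormal $(r-1)$-frames in $e^\perp$. If $U=\begin{bmatrix}e&V\end{bmatrix}Q$ with $e^\top V=0$, then $U^\top U=I_r$ exactly when $V^\top V=I_{r-1}$. So Lemma 1 holds for $\mathcal M'$ and $\mathcal V'$, and the proof of Theorem 1 applies unchanged.

It follows that $\mathcal M'$ is a compact manifold of dimension $n(r-1)-r(r-1)/2$, as proved by Huang et al. (2025). Moreover, $\varphi\colon\mathcal V'\times\operatorname{Orth}(r)\to\mathcal M'$ is a surjective submersion.
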